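\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cT}{\mathcal T}
\newcommand{\dist}{\operatorname{dist}}

\title{Self-Tuned Minmax Smoothing:\\ Local Adaptivity without Logarithmic Loss\\ for Arbitrary Linear Smoothers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choosing the bandwidth separately at each location makes a linear smoother locally adaptive, but the general-purpose rules for doing so inflate the variance by a factor $\log n$. We show that this loss can be avoided. From any family of linear smoothers with bounded operator norms we build a minmax estimator, of the kind introduced in Chatterjee's Minmax Trend Filtering, whose only tuning parameter is eight times the noise level. We prove an oracle inequality for every order statistic of its error. Up to absolute constants, the $u$th largest error is at most the best tradeoff between the $u$th largest bias and $\sqrt{\log(en/u)}$ standard deviations. A lower bound shows that this tradeoff is sharp. The inequality yields rates free of extraneous logarithms for many losses at once, and a locally adaptive nearest neighbor rule on an arbitrary metric space, with no dependence on dimension or design. For univariate local polynomials we also give a localized version. It attains the optimal adaptive rate at every point and, at the same time, comes within a constant factor of an oracle that knows the local smoothness everywhere, in every $\ell_q$ loss with $1\le q\le2$. No estimator can do this for $q>2$.
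\end{abstract}

\noindent\textbf{MSC:} 62G05, 62G08.\quad \textbf{Keywords:} Locally adaptive regression, minmax estimator, Lepski's method, oracle inequality, nearest neighbors, ideal spatial adaptation.

\section{Introduction}

\subsection{Local Adaptivity and Its Logarithmic Price}

We observe $y=\theta^*+\epsilon\in\R^n$, where $\theta^*$ lists the values of a regression function at $n$ design points. We assume that
\begin{equation}\label{eq:noise}
\E e^{\langle a,\epsilon\rangle}\le e^{\sigma^2\|a\|^2/2}\qquad\text{for all }a\in\R^n,
\end{equation}
with $\sigma$ known. Independent centered sub-Gaussian errors satisfy this condition.

A linear smoother with one bandwidth is suboptimal when the smoothness of the signal varies \cite{DJ98}. Donoho and Johnstone \cite{DJ94} proposed comparing estimators with an oracle that sets the amount of smoothing at each location. The standard way to imitate a bandwidth oracle is to run Lepski's method at every point \cite{L90,LMS97,GN97}. It works for essentially any smoother, and it multiplies the variance by $\log n$. At a single point this price must be paid \cite{L90,BL96}. Paid at all points, it leads to global bounds that miss the minimax rate by a power of $\log n$.

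Chatterjee \cite{C24} recently showed that each fitted value of total variation denoising is a minmax of penalized local averages. He used the same expression, with local polynomial fits, to define Minmax Trend Filtering (MTF). The best tuning parameter for MTF depends on the smoothness of the signal, and its risk bounds again contain logarithms. Section~9.2 of \cite{C24} asks whether the construction can be changed so that one tuning parameter serves all smoothness levels. It also proposes extending the construction to kernel, nearest neighbor and other linear smoothers. In this article we do both, and we remove the logarithms that are not forced by a lower bound.

\subsection{Main result for general linear smoothers}

Let $\cH\subset(0,\infty)$ be a finite set in which consecutive elements have ratio at least $2$. For $h\in\cH$ let $S_h$ be a nonrandom $n\times n$ matrix such that
\begin{equation}\label{eq:family}
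\text{each row of $S_h$ has squared norm at most $1/h$},\qquad \|S_h\|_{\rm op}^2\le\gamma .
\end{equation}
The first condition just says that $h$ is an effective sample size. The second holds with $\gamma=1$ for projections, smoothing splines, kernel ridge regression and heat kernel smoothing on a graph. We assume nothing else about the smoothers or the design. As in \cite{C24}, the local bias at $i$ is the largest bias over all finer scales:
\[
B_i(h)=\max_{h'\in\cH:\,h'\le h}\big|(S_{h'}\theta^*)_i-\theta^*_i\big| .
\]
For $v\in\R^n$ and real $u>0$, let $v_{(u)}$ be the $\lceil u\rceil$th largest of $|v_1|,\dots,|v_n|$, with $v_{(u)}=0$ for $u>n$. Thus, for $x\ge0$, we have $v_{(u)}\le x$ exactly when fewer than $u$ coordinates exceed $x$ in absolute value.

\begin{theorem}[An oracle inequality for all order statistics]\label{thm:main}
Let $\hat\theta$ be the estimator of Definition~\ref{def:main}, with $\lambda\ge8\sigma$. There is a random variable $\Delta\ge0$, not depending on $\theta^*$ and satisfying $\E\Delta^2\le4\gamma\sigma^2/n$, such that for every $\theta^*\in\R^n$ and every $u\in\{1,\dots,n\}$,
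\begin{equation}\label{eq:main}
(\hat\theta-\theta^*)_{(u)}\le24\min_{h\in\cH}\Bigg\{B(h)_{(u/32)}+\lambda\sqrt{\frac{\log_2(32n/u)}{h}}\Bigg\}+24\Delta .
\end{equation}
\end{theorem}

The remainder $\Delta$ is of parametric size. For $u=1$, \eqref{eq:main} is the usual sup-norm tradeoff, with its full logarithm. For $u$ proportional to $n$ there is no logarithm. The minimizing bandwidth changes with $u$, and one estimator attains all of these minima together. Hence \eqref{eq:main} bounds every loss that is a symmetric increasing function of the absolute errors, although the estimator is not told the loss.

\subsection{Connection with Lepski's method and thresholding}

The quantity $\sqrt{\log(n/u)}$ is familiar from false discovery rate thresholding of independent coordinates \cite{ABDJ06}. Data-driven thresholds of a similar kind remove logarithms from the risk of wavelet estimators \cite{J97,JS05}. Those arguments use an orthogonal basis, in which the problem separates into sparse normal means problems. A general family of smoothers has no such basis, and its fitted values are strongly dependent across both locations and scales. We work with the fitted values directly. We compare pairs of fits, as Goldenshluger and Lepski do \cite{GL11}, but measure their distance by order statistics in place of a norm.

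\subsection{Role of the minmax representation}

No single bandwidth satisfies \eqref{eq:main} for all $u$ in general. For a step function, small $u$ calls for a small bandwidth, which confines the bias to a few points. For a H\"older function, small $u$ calls for a large bandwidth, which suppresses the extremes of the noise.

We therefore compute one pilot fit $g^t$ for each dyadic \emph{accuracy level} $t$, chosen to be within a multiple of $t$ of the signal at as many points as possible. We then combine the pilots by a minmax formula. In \cite{C24} the minmax runs over nested intervals. Here it runs over accuracy levels, and the bandwidth may move in either direction as the level grows. At a point where all pilots of level at least $t$ are accurate, the minmax has error of order $t$, whatever the other pilots do. The main task is to choose the pilots so that their exceptional sets do not pile up over the levels.

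\subsection{A Localized Version for Local Polynomials}

Theorem~\ref{thm:main} controls the sizes of the errors, but it does not say where they occur. In the univariate setting of \cite{C24} we also choose the pilots locally, and then obtain guarantees at every point and on every region.

The contributions of the article are the following.
\begin{enumerate}
\item \textbf{A general construction.} Theorem~\ref{thm:main} applies to every family satisfying \eqref{eq:family}, and Theorem~\ref{thm:lower} shows that its tradeoff is sharp.
\item \textbf{Arbitrary metric spaces.} We obtain a locally adaptive nearest neighbor estimator with absolute constants, under no doubling, density or VC assumption (Corollary~\ref{cor:metric}).
\item \textbf{Ideal spatial adaptation.} One local polynomial minmax estimator is optimally adaptive at each point and is within a constant of the local smoothness oracle in $\ell_q$ for $1\le q\le2$. The exponent $2$ is the exact threshold (Theorem~\ref{thm:local} and Corollary~\ref{cor:ideal}).
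\end{enumerate}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. The normalized $\ell_q$ norm is $|v|_q=(n^{-1}\sum_i|v_i|^q)^{1/q}$, with the usual meaning for $q=\infty$. For $I\subseteq[n]$, $\|v\|_I$ and $\|v\|_{\infty,I}$ are the Euclidean and maximum norms of $v$ restricted to $I$. The letters $c,C$ denote positive constants that may change from line to line and never depend on $n$, $\sigma$ or $\theta^*$.

\subsection{Outline}

Section~\ref{sec:est} defines the estimator and Section~\ref{sec:lower} gives the lower bound. Section~\ref{sec:global} derives global rates, and Section~\ref{sec:local} treats the localized version. Sections~\ref{sec:comp} and~\ref{sec:disc} discuss computation and related work. The remaining proofs are in the appendices.

\section{The Self-Tuned Minmax Estimator}\label{sec:est}

\subsection{Well posedness}

Let $\cT$ be a set of \emph{levels} of the form $\{t_0,2t_0,4t_0,\dots\}$, and let a pilot $g^t\in\R^n$ be given for each level. The set $\cT$ may be finite. If it is infinite, the pilots are required to be eventually constant. Fix $D>0$, and put $c_{s,t}=-1$ for $s=t$ and $c_{s,t}=1$ for $s>t$. Define
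\begin{equation}\label{eq:minmax}
U_i=\min_{t\in\cT}\ \max_{s\in\cT:\,s\ge t}\big[g^s_i-c_{s,t}Ds\big],\qquad
L_i=\max_{t\in\cT}\ \min_{s\in\cT:\,s\ge t}\big[g^s_i+c_{s,t}Ds\big].
\end{equation}
We call $(U+L)/2$ the \emph{minmax combination} of the pilots. These are the expressions of \cite[Proposition~3.1]{C24}, for a chain indexed by accuracy.

\begin{lemma}\label{lem:minmax}
Let $t\in\cT$ and $x\in\R$. If $|g^s_i-x|\le Ds$ for all levels $s\ge t$, then $U_i$ and $L_i$ both lie within $2Dt$ of $x$.
\end{lemma}

\begin{proof}
Taking $t$ in the outer minimum gives $U_i\le x+2Dt$. For the lower bound, consider any outer level $t'$. If $t'\ge t$, the inner term $s=t'$ is at least $x$. If $t'<t$, the inner term $s=t$ is at least $x-2Dt$. The claim for $L_i$ follows by changing signs.
\end{proof}

\subsection{Choice of the pilots}

Write $f_h=S_hy$. For integers $1\le j\le\log_2(32n)$ put
\[
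u_j=n2^{-j},\qquad w_j(h)=\lambda\sqrt{j/h}.
\]
The number $u_j$ is a budget of points at which a fit is allowed to fail.

\begin{definition}[Self-tuned minmax smoother]\label{def:main}
For each $j$, let $\hat H_j$ be the smallest minimizer over $H\in\cH$ of
\begin{equation}\label{eq:crit}
A_j(H)=w_j(H)+\max_{h\le H}\ \max_{1\le l\le j}\Big[(f_h-f_H)_{(3u_l)}-2w_l(h)\Big]_+ ,
\end{equation}
and let $\tau_j=A_j(\hat H_j)$. Let $\cT$ consist of the integer powers of two that are at least $\min_j\tau_j$. For $t\in\cT$ set
\[
j(t)=\max\{j:\tau_j\le t\},\qquad g^t=f_{\hat H_{j(t)}} .
\]
The estimator $\hat\theta$ is the minmax combination of these pilots, with $D=3$.
\end{definition}

Thus $\tau_j$ is the accuracy that the data support when about $u_j$ points may be given up, and level $t$ uses the smallest budget that supports accuracy $t$. A new pilot enters only when the budget has at least halved. This is what prevents the exceptional sets from piling up.

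\section{Optimality of the Tradeoff}\label{sec:lower}

Let $n$ be a power of two, let $\cH=\{1,2,4,\dots,n\}$, and let $S_h$ average over consecutive blocks of length $h$. Put
\[
R(u)=\min_{h\in\cH}\Big\{B(h)_{(u)}+\sigma\sqrt{\log(en/u)/h}\Big\}.
\]
For $\lambda=8\sigma$, Theorem~\ref{thm:main} bounds the $u$th largest error by $C(R(u/32)+\Delta)$. Write $\theta\preceq\theta^*$ if, at every scale, each order statistic of the local bias of $\theta$ is at most the corresponding one for $\theta^*$.

\begin{theorem}[Lower bound at a given signal]\label{thm:lower}
Let $\epsilon\sim N(0,\sigma^2I)$. Fix $\theta^*$ and $u\in\cH$ with $B(u)_{(u)}\ge\sigma\sqrt{\log(en/u)/u}$. Every estimator $\tilde\theta$, which may depend on $\theta^*$ and $u$, satisfies
\[
\sup_{\theta\preceq\theta^*}\PP_\theta\Big((\tilde\theta-\theta)_{(u/128)}\ge R(u)/6\Big)\ge\frac1{32}.
\]
\end{theorem}

The hypothesis says that the bandwidth balancing the two terms of $R(u)$ is at most $u$, so that $u$ points fill at least one window. In that range, knowing the distribution of the local bias at all scales would improve on Theorem~\ref{thm:main} only by constant factors in the size and the rank of the errors.

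\section{Global Rates}\label{sec:global}

In this section $\lambda=8\sigma$.

\subsection{Comparison with the ideal local bandwidth}

An oracle that optimizes the bias--variance tradeoff at location $i$ attains the bound
\[
\rho_i=\min_{h\in\cH}\big\{B_i(h)+\sigma/\sqrt h\big\}.
\]

\begin{corollary}\label{cor:oracle}
With an absolute constant $C$, for all $u\in[n]$,
\[
(\hat\theta-\theta^*)_{(u)}\le C\rho_{(u/32)}\sqrt{\log(en/u)}+24\Delta .
\]
Consequently $|\hat\theta-\theta^*|_q\le C_{p,q}|\rho|_p+24\Delta$ whenever $1\le q<p\le\infty$.
\end{corollary}

Pointwise selection rules give $\sqrt{\log n}\,|\rho|_q$. The corollary trades this factor for an arbitrarily small increase in the exponent.

\subsection{Nearest neighbors in an arbitrary metric space}

Let $x_1,\dots,x_n$ be distinct points of a metric space, and put
\[
N_i(\delta)=\#\{j:\dist(x_i,x_j)\le\delta\},\qquad
\omega_i(\delta)=\max\{|\theta^*_j-\theta^*_i|:\dist(x_i,x_j)\le\delta\}.
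\]
The ordinary $k$ nearest neighbor smoother can have a large operator norm, because one point may be a neighbor of all the others. Appendix~\ref{app:global} rebalances the neighborhoods. Each point averages $k$ observations lying within four times its $k$ nearest neighbor radius, and no observation is used more than $2k$ times.

\begin{corollary}\label{cor:metric}
For the rebalanced nearest neighbor smoothers, Corollary~\ref{cor:oracle} holds with $\E\Delta^2\le8\sigma^2/n$ and with $\rho_i$ replaced by
\[
\min_{\delta\ge0}\Big\{\omega_i(4\delta)+\sigma/\sqrt{N_i(\delta)}\Big\}.
\]
The constants do not depend on the metric space or on the design.
\end{corollary}

\subsection{Smoothness classes}

\begin{corollary}\label{cor:rates}
Let $\cH=\{2^k/\kappa_0:1\le2^k\le n\}$, and let the finest smoother be the identity. Suppose that for some $\beta>0$ and $0<p\le\infty$,
\begin{equation}\label{eq:class}
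B(h)_{(u)}\le V(h/n)^\beta(n/u)^{1/p}\qquad\text{for all }h\in\cH,\ u>0 .
\end{equation}
Then, for all $u\in[n]$,
\[
(\hat\theta-\theta^*)_{(u)}\le C\Big(V(n/u)^{1/p}\Big)^{\frac1{2\beta+1}}\Big(\frac{\sigma^2\log(en/u)}n\Big)^{\frac\beta{2\beta+1}}+C\sigma\sqrt{\frac{\log(en/u)}n}+24\Delta .
\]
In particular, for every $1\le q<p(2\beta+1)$,
\[
\big(\E|\hat\theta-\theta^*|_q^2\big)^{1/2}\le CV^{\frac1{2\beta+1}}(\sigma^2/n)^{\frac\beta{2\beta+1}}+C\sigma\sqrt{(1+\gamma)/n}.
\]
Here $C$ depends only on $\beta,p,q,\kappa_0$.
\end{corollary}

The estimator uses none of $\beta,p,q,V$. Appendix~\ref{app:global} verifies \eqref{eq:class}, up to a constant factor in $V$, in the following cases. The first two use an equispaced design of dyadic size and blockwise polynomial fits of degree $r$.
\begin{itemize}
\item For H\"older signals of order $\beta\le r+1$, take $p=\infty$. We obtain the minimax rate $n^{-\beta/(2\beta+1)}$ for every finite $q$ and, from $u=1$, the minimax sup-norm rate $(\log n/n)^{\beta/(2\beta+1)}$.
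\item Suppose that the $m$th differences of $\theta^*$ have absolute sum at most $Vn^{1-m}$, where $1\le m\le r+1$. Then $\beta=m$ and $p=1$. We obtain the minimax rate $n^{-m/(2m+1)}$ for all $q<2m+1$. For $q=2$ this removes the logarithms from \cite[Theorem~7.2]{C24}, as well as the dependence of the tuning on $V$.
\item Suppose that, for each $M\ge1$, a design in a metric space can be split into at most $M$ sets of diameter at most $M^{-1/\alpha}$. Suppose also that $|\theta^*_i-\theta^*_j|\le G_i\dist(x_i,x_j)^s$ with $|G|_{p_0}\le V$. Then $\beta=s/\alpha$ and $1/p=s/\alpha+1/p_0$. The rate is $n^{-s/(2s+\alpha)}$ for $1\le q<(2s+\alpha)/(s+\alpha/p_0)$, however unevenly the points are spread.
\end{itemize}

\section{Local Rates: Self-Tuned Minmax Trend Filtering}\label{sec:local}

We now take an equispaced design with $n$ a power of two, and fix a degree $r\ge0$. All intervals are dyadic subintervals of $[n]$. Let $P_I$ be the orthogonal projection onto vectors that vanish off $I$ and are polynomials of degree at most $r$ on $I$. For a partition $\pi$ into intervals, let $P_\pi=\sum_{I\in\pi}P_I$. By \cite[Proposition~C.1]{C24}, there is $\Gamma=\Gamma_r\ge1$ such that $(P_I)_{ii}\le\Gamma^2/|I|$ for all $I$ and $i$. Put
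\[
a_I(v)=\|P_Iv\|/\sqrt{|I|},\qquad \omega(I)=\min_{\deg p\le r}\|\theta^*-p\|_{\infty,I}.
\]
A \emph{tree under $A$} is a nonempty family of subintervals of $A$ that contains, with each member, all intervals between that member and $A$. A \emph{tree} is a tree under $[n]$. We write $T(\cJ)$ for the smallest tree containing a family $\cJ$.

The pilots will be coarsenings of one piecewise polynomial fit. Coarsening ignores some features of the data. We permit it as long as the energy ignored on every tree is at most $\lambda^2$ per node, and we give larger features the first claim on this allowance.

\begin{definition}[Self-tuned MTF]\label{def:local}
\leavevmode
\begin{enumerate}
\item \textbf{Initial fit.} Let $\hat\pi$ minimize $\|y-P_\pi y\|^2+\lambda^2|\pi|$, as in dyadic CART \cite{D97}. Put $f=P_{\hat\pi}y$ and $\hat T=T(\hat\pi)$. Give each $I\in\hat\pi$ a \emph{charge} $b_I=0$. The levels are $t_0=\lambda/\sqrt n,\,2t_0,\dots,t_{\max}$, where $t_{\max}$ is the first of them to exceed $\lambda\sqrt{\log_2(2n)}$.

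\item \textbf{Admissibility.} Let $t$ be a level and $\pi\subseteq\hat T$ a partition. Let $F_t(\pi)$ consist of the maximal intervals $I\in\hat T$ with $a_I(y-P_\pi y)>t$. The \emph{load} of a family $T$ of intervals is
\[
\sum_{I\in T\cap\hat\pi}|I|b_I^2+\sum_{I\in T\cap F_t(\pi)}|I|t^2 .
\]
Call $\pi$ \emph{admissible} if every tree $T$ has load at most $\lambda^2|T|$.

\item \textbf{Pilots.} Take the levels in decreasing order. At level $t$, start from $\hat\pi$ and visit the intervals of $\hat T$ in order of increasing length. If both halves of the visited interval are current cells, merge them, provided that the result is admissible. Call the final partition $\pi_t$, and put $g^t=P_{\pi_t}y$ and $F_t=F_t(\pi_t)$. Then set $b_I=t$ for each $I\in\hat\pi$ with $b_I=0$ and $a_I(y-g^t)>3\Gamma t$.

\item \textbf{Minmax.} The estimator $\hat\theta$ is the minmax combination of the pilots, with $D=3\Gamma^2$.
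\end{enumerate}
\end{definition}

Let $\nu(h,t)$ be the number of intervals $J$ of length $h$ with $\omega(J)>t$.

\begin{theorem}[Simultaneous local bounds]\label{thm:local}
There is a constant $\kappa_r$ such that, for $\lambda=\kappa\sigma$ with $\kappa\ge\kappa_r$, the following hold for every $\theta^*$. The constant $C$ depends only on $r$ and $\kappa$.
\begin{enumerate}
\item[(i)] For every $i\in[n]$,
\[
\E(\hat\theta_i-\theta^*_i)^2\le C\min_{J\ni i}\Big\{\omega(J)^2+\frac{\sigma^2\log(2n/|J|)}{|J|}\Big\}.
\]
\item[(ii)] For every nonempty family $\cJ$ of disjoint intervals,
\[
\E\sum_{J\in\cJ}\|\hat\theta-\theta^*\|_J^2\le C\Big\{\sum_{J\in\cJ}|J|\,\omega(J)^2+\sigma^2|T(\cJ)|\Big\}.
\]
\item[(iii)] There is a random variable $\zeta$ with $\E\zeta^2\le C$ such that, for all $t>0$ and all dyadic lengths $h$,
\[
\E\,\#\Big\{i:|\hat\theta_i-\theta^*_i|>C\Big(t+\frac{\zeta\sigma}{\sqrt n}\Big)\Big\}\le Ch\Big(\nu(h,t)+\Big\lfloor\frac nh e^{-ht^2/\sigma^2}\Big\rfloor\Big).
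\]
\end{enumerate}
\end{theorem}

Part (i) answers the tuning question of \cite{C24}. With one value of $\lambda$, the rate is $(\log n/n)^{\beta/(2\beta+1)}$ at every point of local H\"older smoothness $\beta\le r+1$, including the boundary. This is the optimal adaptive rate \cite{L90}. Where the function is a polynomial on a fixed neighborhood, the rate is $n^{-1/2}$. Part (iii) is the counterpart of \eqref{eq:main}. When its right side vanishes, it is a sup-norm bound. Part (ii) shows that nearby points share the logarithm in (i), since $|T(\cJ)|$ counts each common ancestor once.

To state the consequence of this sharing, put $\bar\rho_i=\min_{J\ni i}\{\omega(J)+\sigma/\sqrt{|J|}\}$.

\begin{corollary}[Ideal spatial adaptation]\label{cor:ideal}
For every $\theta^*$ and $1\le q\le2$, the estimator of Theorem~\ref{thm:local} satisfies
\begin{equation}\label{eq:ideal}
\E|\hat\theta-\theta^*|_q^q\le C_{r,\kappa,q}\,|\bar\rho|_q^q .
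\end{equation}
Under $N(0,\sigma^2I)$ noise this is sharp in two ways.
\begin{enumerate}
\item[(a)] Every estimator has $\E|\tilde\theta-\theta|_q^q\ge c|\bar\rho|_q^q$ at some $\theta$ whose oscillation $\omega(J)$ is at most that of $\theta^*$ on every interval $J$.
\item[(b)] If $q>2$, every estimator has $\E|\tilde\theta-\theta^*|_q^q\ge c_q(\log n)^{q/2}|\bar\rho|_q^q$ for some $\theta^*$.
\end{enumerate}
\end{corollary}

\begin{remark}[Fast rates]\label{rem:fast}
If $\theta^*$ is piecewise polynomial of degree at most $r$ with $k$ pieces, \eqref{eq:ideal} gives
\[
\E|\hat\theta-\theta^*|_2^2\le C\sigma^2\frac kn\log\frac{en}k,\qquad \E|\hat\theta-\theta^*|_1\le C\sigma\sqrt{\frac kn}.
\]
The breakpoints are arbitrary. Compared with \cite[Theorem~7.1]{C24}, this gains factors $\log n$ and $\sqrt{\log n}$, and it needs neither a minimum length condition nor knowledge of $k$.
\end{remark}

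\section{Computation}\label{sec:comp}

The value $U_i$ in \eqref{eq:minmax} is obtained by starting at $g_i^{t_0}+Dt_0$ and projecting successively onto the intervals $[g_i^t-Dt,\,g_i^t+Dt]$, in increasing order of $t$. The value $L_i$ is obtained in the same way from $g_i^{t_0}-Dt_0$. A level that repeats the preceding pilot has no effect.

In Definition~\ref{def:main}, the order statistics of each $f_h-f_H$ are needed only at geometrically spaced ranks, and repeated selection finds them in $O(n)$ operations. Given the fits $f_h$, the total cost is $O(|\cH|^2n+n\log n)$. This is $O(n\log^2n)$ for dyadic bandwidths.

In Definition~\ref{def:local}, let $W(I)$ be the load of $\{I\}$, minus $\lambda^2$, plus the positive parts of $W$ at the halves of $I$. A partition is admissible exactly when $W([n])\le0$. After the local polynomial fits are precomputed, an attempted merge at $I$ costs $O_r(|I|+\log n)$. The total is $O_r(n\log^2n)$, the same order as for dyadic MTF \cite{C24}.

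\section{Discussion}\label{sec:disc}

\subsection{Relation to Previous Work}

\begin{itemize}
\item \emph{Pointwise bandwidth selection.} The rules of \cite{LMS97,GN97}, and more recently \cite{CGM24}, adapt to local smoothness with one tuning parameter and pay a logarithm at every point. Successive projection onto intervals is closely related to the intersection of confidence intervals in \cite{GN97}. Lepski \cite{L15} obtained $L_q$ oracle inequalities and optimal rates for variable bandwidth kernel estimators in Gaussian white noise. His rule depends on $q$ and searches over a class of bandwidth functions.

\item \emph{Several losses at once.} Wavelet shrinkage is minimax for many losses up to logarithms \cite{DJKP95}. Block thresholding combines pointwise and squared error optimality \cite{Cai99}, and it extends to shrinking neighborhoods \cite{CL05}, which Theorem~\ref{thm:local}(ii) parallels. Schmidt-Hieber \cite{SH13} attained the exact rates for all $L_q$ losses over H\"older balls by truncating large wavelet coefficients, and he asked whether there is a generic method for such simultaneous optimality. Our wide intervals around coarse fits play the role of his truncation. Theorem~\ref{thm:main} provides such a method for linear smoothers and symmetric losses.

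\item \emph{Nearest neighbors.} Local choices of the neighborhood in metric spaces are analyzed in \cite{K11,KG13}, under dimension assumptions and with logarithmic factors. Those papers treat prediction at new points, whereas our bounds concern the design points. Counting the points at which a given neighborhood is too biased for a given accuracy is close to the effective boundary of \cite{CD14}, where $k$ is fixed.

\item \emph{Trees.} A penalty that is constant per cell is known to suffice for squared error oracle inequalities over dyadic partitions \cite{BBM99,A12}. For the initial fit $f$, the case $q=2$ of \eqref{eq:ideal} follows from that standard argument. What Theorem~\ref{thm:local} adds is that one estimator has this property locally, together with the pointwise bound (i) and the tail bound (iii).

\item \emph{Minmax formulas.} The identity of \cite{C24} has been extended to quantile loss \cite{GC26} and to graphs \cite{CG26}. Those works represent existing estimators with a given penalty.
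\end{itemize}

\subsection{Some Further Aspects and Open Directions}

\begin{itemize}
\item Proposition~\ref{prop:det} below is deterministic and does not use linearity. It applies to any fits written as a nonrandom part plus a stochastic part, once the order statistics of the latter are controlled.
\item We have assumed a known bound on the noise level. We have not optimized the constants or studied numerical performance.
\item Theorem~\ref{thm:lower} concerns block averages, and we do not claim that \eqref{eq:main} is unimprovable for every particular family. It would be of interest to determine which families and designs admit a localized result like Theorem~\ref{thm:local}.
\end{itemize}

\appendix

\section{Proof of Theorem~\ref{thm:main}}

Let $Z_h=S_h\epsilon$ and
\[
\Delta=\max_{h,j}\big[(Z_h)_{(u_j)}-w_j(h)\big]_+ .
\]

\begin{proposition}[Deterministic bound]\label{prop:det}
For all $j$ and $h$,
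\[
(\hat\theta-\theta^*)_{(14u_j)}\le24\big(B(h)_{(u_j)}+w_j(h)+\Delta\big).
\]
\end{proposition}

\begin{proposition}[Bound on the noise]\label{prop:noise}
If $\lambda\ge8\sigma$, then $\E\Delta^2\le4\gamma\sigma^2/n$.
\end{proposition}

Given $u\in[n]$, choose $j$ with $u/32<u_j\le u/16$. Then $14u_j\le u$ and $1\le j\le\log_2(32n/u)$, so the two propositions imply the theorem.

\begin{proof}[Proof of Proposition~\ref{prop:det}]
Put $b=B(h)_{(u_j)}$ and $a=b+w_j(h)+\Delta$.

\emph{Step 1: $\tau_j\le2a$.} Let $h'\le h$ and $l\le j$. Outside fewer than $u_j+2u_l\le3u_l$ points, we have $B_i(h)\le b$, and both $|Z_{h',i}|$ and $|Z_{h,i}|$ are at most $w_l(h')+\Delta$. Hence
\[
(f_{h'}-f_h)_{(3u_l)}\le2b+2w_l(h')+2\Delta .
\]
It follows that $\tau_j\le A_j(h)\le w_j(h)+2b+2\Delta\le2a$.

\emph{Step 2: exceptional sets.} Let $t$ be the power of two with $2a\le t<4a$. By Step~1, $t\in\cT$ and $j(s)\ge j$ for all levels $s\ge t$. Let
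\[
E_0=\{i:B_i(h)>b\}\cup\{i:|Z_{h,i}|>w_j(h)+\Delta\}.
\]
Then $|E_0|<2u_j$, and $|f_{h,i}-\theta^*_i|\le a$ off $E_0$.

For each value $k$ taken by $j(s)$ on the levels $s\ge t$, let $s_k=2^{m_k}t$ be the smallest such level. The $m_k$ are distinct nonnegative integers, and $w_k(\hat H_k)\le\tau_k\le s_k$. There are two cases.

If $\hat H_k\le h$, let $E_k=\{i:|Z_{\hat H_k,i}|>w_k(\hat H_k)+\Delta\}$. Then $|E_k|<u_k$. Off $E_0\cup E_k$,
\[
|f_{\hat H_k,i}-\theta^*_i|\le b+s_k+\Delta\le3s_k .
\]

If $\hat H_k>h$, let $l=\min\{k,\,j+m_k\}$. Since $l/j\le1+m_k\le4^{m_k}$, we have $w_l(h)\le2^{m_k}a\le s_k/2$. By \eqref{eq:crit},
\[
(f_h-f_{\hat H_k})_{(3u_l)}\le\tau_k+2w_l(h)\le2s_k .
\]
So $E_k=\{i:|f_{h,i}-f_{\hat H_k,i}|>2s_k\}$ has fewer than $3u_l\le3(u_k+u_{j+m_k})$ points. Off $E_0\cup E_k$, we have $|f_{\hat H_k,i}-\theta^*_i|\le a+2s_k\le3s_k$.

\emph{Step 3: conclusion.} The indices $k$ are distinct and at least $j$, and so are the indices $j+m_k$. Therefore the union of $E_0$ and all the $E_k$ has fewer than $2u_j+3(2u_j+2u_j)=14u_j$ points. At every other point, $|g^s_i-\theta^*_i|\le3s$ for all levels $s\ge t$. Lemma~\ref{lem:minmax} then gives $|\hat\theta_i-\theta^*_i|\le6t\le24a$.
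\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
Fix $h$ and $j$. Put $u=u_j$ and $m=\max\{1,\lfloor u/(\gamma h)\rfloor\}$. We use a subsampling argument in the style of Maurey \cite{P81}.

Consider all $(2n)^m$ signed $m$-tuples of rows of $S_h$. Call a tuple \emph{short} if its average $v$ satisfies $\|v\|^2\le4/(hm)$. This property is nonrandom. By \eqref{eq:noise}, each short tuple has
\[
\PP(\langle v,\epsilon\rangle>x)\le e^{-hmx^2/(8\sigma^2)},\qquad x>0.
\]

Suppose that $(Z_h)_{(u)}>x$, so that $G=\{i:|Z_{h,i}|>x\}$ has at least $u$ elements. Draw $m$ indices independently and uniformly from $G$, and give row $i$ the sign of $Z_{h,i}$. Every resulting average $v$ has $\langle v,\epsilon\rangle>x$. The mean of $v$ over the draw is $S_h^\top e/|G|$, where $e$ is a sign vector supported on $G$, so its squared norm is at most $\gamma/u$. For $m\ge2$, the mean of $\|v\|^2$ is therefore at most $\gamma/u+1/(hm)\le2/(hm)$, and at least half of the draws are short. For $m=1$ every draw is short.

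Thus at least $u^m/2$ short tuples satisfy $\langle v,\epsilon\rangle>x$. Markov's inequality for the number of such tuples gives
\[
\PP\big((Z_h)_{(u)}>x\big)\le2(2n/u)^m e^{-hmx^2/(8\sigma^2)} .
\]
Take $x=w_j(h)+z$ with $z\ge0$. As $2n/u=2^{j+1}\le e^{2j}$ and $\lambda\ge8\sigma$, the right side is at most $2e^{-6jm}e^{-hz^2/(8\sigma^2)}$. Integration yields
\[
\E\big[(Z_h)_{(u_j)}-w_j(h)\big]_+^2\le16\sigma^2e^{-6jm}/h .
\]
Since $m\ge u/(2\gamma h)$, we have $n/(\gamma h)\le2^{j+1}m\le2^{j+m}\le4^{jm}$. Hence $e^{-3jm}\le\min\{1,(\gamma h/n)^2\}$. Using also $\sum_{j\ge1}e^{-3j}\le1/16$, we get
\[
\E\Delta^2\le\sigma^2\sum_{h\in\cH}\frac1h\min\Big\{1,\Big(\frac{\gamma h}n\Big)^2\Big\}.
\]
The terms with $h\le n/\gamma$ sum to at most $2\gamma/n$, and so do the terms with $h>n/\gamma$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\begin{lemma}\label{lem:test}
Let $v_1,\dots,v_M$ be nonzero vectors with disjoint supports and $\|v_k\|^2\le\sigma^2\log(eM)$. Let $\theta=0$ with probability $1/2$, and otherwise let $\theta$ be uniform on $\{v_1,\dots,v_M\}$. Under $N(0,\sigma^2I)$ noise, every randomized test of whether $\theta=0$ errs with probability at least $1/16$.
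\end{lemma}

\begin{proof}
The chi-square divergence of the mixture from the null is $M^{-2}\sum_k(e^{\|v_k\|^2/\sigma^2}-1)\le e$. So the Kullback--Leibler divergence is at most $\log(1+e)$. The two error probabilities sum to at least $\frac12e^{-\rm KL}$ \cite[Lemma~2.6]{T09}, which is at least $1/8$.
\end{proof}

Let $h$ be the smallest scale with $B(h)_{(u)}\ge a:=\sigma\sqrt{\log(en/u)/h}$. By the hypothesis and $B(1)=0$, we have $2\le h\le u$. Using the scale $h/2$ in $R(u)$ shows that $R(u)\le2\sqrt2\,a\le3a$.

Split the blocks of length $h$ into $u/h$ groups of $M=n/u$ blocks. Treat the groups independently. With probability $1/2$, let $\theta$ vanish on the group. Otherwise choose one of its blocks uniformly, and let $\theta$ equal $a$ on the left half of that block, $-a$ on the right half, and $0$ on the rest of the group. The local bias of $\theta$ vanishes at scales below $h$. At the other scales it equals $a$ on at most $u$ points and vanishes elsewhere. Since $B(\cdot)$ is nondecreasing, $\theta\preceq\theta^*$.

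Given $\tilde\theta$, declare a group nonzero if, in the left half of one of its blocks, at least $h/4$ points have $\tilde\theta_i\ge a/2$. A wrong declaration forces at least $h/4$ errors of size at least $a/2$ in that group. The data from the other groups act as independent randomization, so by Lemma~\ref{lem:test} each declaration is wrong with probability at least $1/16$. The fraction of wrong declarations lies in $[0,1]$, so it is at least $1/32$ with probability at least $1/32$. On that event there are at least $u/128$ errors of size at least $a/2\ge R(u)/6$. \qed

\section{Proofs for Section~\ref{sec:global}}\label{app:global}

\begin{proof}[Proof of Corollary~\ref{cor:oracle}]
Let $x=\rho_{(u/32)}$, and let $h_i$ attain the minimum in $\rho_i$. Let $h$ be the smallest $h_i$ among the points with $\rho_i\le x$. At these points $B_i(h)\le B_i(h_i)\le x$, so $B(h)_{(u/32)}\le x$. Also $\sigma/\sqrt h\le x$. Inserting $h$ in \eqref{eq:main} proves the first claim. The second follows from $\rho_{(u)}\le(n/u)^{1/p}|\rho|_p$ and the convergence of $\int_0^1z^{-q/p}\log^{q/2}(e/z)\,dz$.
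\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:metric}]
Let $\cH$ be the set of powers of two in $[n]$, and fix $k\in\cH$. Let $\delta_i=\delta_i(k)$ be the smallest radius with $N_i(\delta_i)\ge k$, and let $K_i$ be a set of $k$ indices within distance $\delta_i$ of $x_i$. Go through the indices in order of increasing $\delta_i$, and select $K_i$ if it is disjoint from the sets already selected. Each $i$ can then be attached to a selected set $K_m$ that meets $K_i$ and has $\delta_m\le\delta_i$. In particular $\dist(x_i,x_m)\le2\delta_i$.

List the indices attached to $K_m$ in order of increasing $\delta_i$. The first $k$ of them receive the window $K_m$. Each later index receives its $k$ immediate predecessors in the list as its window. In both cases the window of $i$ lies within $4\delta_i$ of $x_i$.

Let $S_k$ average over these windows. Its rows have sum $1$ and squared norm $1/k$. An index belongs to at most one selected set and to exactly one list, so it lies in at most $2k$ windows. The column sums are thus at most $2$, and $\|S_k\|_{\rm op}^2\le2$.

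As $\delta_i(k)$ is nondecreasing in $k$, we have $B_i(k)\le\omega_i(4\delta_i(k))$. Given $\delta$, choose $k\in\cH$ with $N_i(\delta)/2<k\le N_i(\delta)$. This shows that $\rho_i\le\omega_i(4\delta)+\sigma\sqrt{2/N_i(\delta)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Let $h^*$ solve $V(h/n)^\beta(n/u)^{1/p}=\sigma\sqrt{\log(en/u)/h}$. In \eqref{eq:main}, use the largest $h\in\cH$ not exceeding $h^*$. If there is none, use the identity, which has no bias. This gives the first bound, in which the second term covers the case $h^*>\max\cH$. Summing $q$th powers over $u$ gives the second bound.
\end{proof}

\noindent\emph{Verification of the examples.} In the notation of Section~\ref{sec:local}, the blockwise fit $\sum_{|J|=k}P_J$ satisfies \eqref{eq:family} with $h=k/\Gamma^2$ and $\gamma=1$. By \eqref{eq:fit} below with $\epsilon=0$, its local bias on a block $J$ is at most $2\Gamma\omega(J)$. For a H\"older signal, $\omega(J)\le CV(k/n)^\beta$. In the second example, the discrete Taylor formula bounds $\omega(J)$ by $Ck^{m-1}$ times the absolute sum of the $m$th differences within $J$. Hence $|B(h)|_1\le CV(k/n)^m$, and Markov's inequality gives \eqref{eq:class}.

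In the third example take $M=\lfloor u/(2k)\rfloor$. If $M\ge1$, fewer than $u/2$ points lie in sets with fewer than $k$ members, and all other points have $\delta_i(k)\le(4k/u)^{1/\alpha}$. If $M=0$, this bound holds at every point, because the design has diameter at most $1$. Moreover, fewer than $u/2$ points have $G_i>V(2n/u)^{1/p_0}$. Now use $B_i(k)\le G_i(4\delta_i(k))^s$.

\section{Proof of Theorem~\ref{thm:local}}

Let $d(I)=\log_2(2n/|I|)$ be the number of intervals that contain $I$.

\subsection{Projections and noise}

The columns of $P_I$ have norm at most $\Gamma/\sqrt{|I|}$. Therefore
\begin{equation}\label{eq:proj}
\|P_Iv\|_{\infty,I}\le\Gamma a_I(v),\qquad a_I(v)\le\|v\|_{\infty,I},\qquad a_I(v)\le\frac\Gamma{|I|}\sum_{i\in I}|v_i| .
\end{equation}
Subtracting the best polynomial approximation of $\theta^*$ gives
\begin{equation}\label{eq:fit}
\|P_Iy-\theta^*\|_{\infty,I}\le2\Gamma\omega(I)+\Gamma a_I(\epsilon).
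\end{equation}

For a tree $T$ under $A$, let $Q_T$ project onto the sum of the ranges of the $P_I$, $I\in T$. Put $\eta=1/(256\Gamma^4)$, and let $\xi_A$ be the smallest nonnegative number such that
\begin{equation}\label{eq:xi}
\|Q_T\epsilon\|^2\le\eta\lambda^2(|T|+\xi_A)\qquad\text{for all trees $T$ under $A$.}
\end{equation}
Integrating \eqref{eq:noise} over a Gaussian vector $a$ gives $\E e^{\|Q_T\epsilon\|^2/(4\sigma^2)}\le2^{(r+1)|T|/2}$. There are at most $4^m$ trees under $A$ with $m$ members. So, if $\kappa_r$ is large enough,
\begin{equation}\label{eq:tail}
\PP(\xi_A>x)\le\sum_{m\ge1}4^m2^{(r+1)m/2}e^{-\eta\kappa^2(m+x)/4}\le2^{-8x},\qquad x\ge0 .
\end{equation}
We write $\xi=\xi_{[n]}$ and $\zeta=2^\xi$. Then $\E\zeta^2\le C$.

\subsection{The initial fit}

\begin{lemma}
For every nonempty family $\cJ$ of disjoint intervals,
\begin{equation}\label{eq:cart1}
\sum_{J\in\cJ}|J|\,a_J(y-f)^2\le\lambda^2|T(\cJ)| .
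\end{equation}
If $J\in\hat T$ contains $k_J$ cells of $\hat\pi$, then
\begin{equation}\label{eq:cart2}
\|f-\theta^*\|_J^2+\lambda^2k_J\le3|J|\,\omega(J)^2+\lambda^2(2+\xi_J).
\end{equation}
\end{lemma}

\begin{proof}
Refine $\hat\pi$ by splitting every interval that strictly contains a member of $\cJ$. The new partition $\pi$ has at most $|T(\cJ)|$ more cells, and each $J\in\cJ$ is a union of its cells. The residual sum of squares drops by $\|P_\pi(y-f)\|^2\ge\sum_J\|P_J(y-f)\|^2$. Optimality of $\hat\pi$ gives \eqref{eq:cart1}.

For \eqref{eq:cart2}, let $p=P_J\theta^*$, and let $T$ be the part of $\hat T$ under $J$, so that $|T|\le2k_J$. Comparison with the single cell $J$ gives
\[
\|f-\theta^*\|_J^2+\lambda^2k_J\le\|p-\theta^*\|_J^2+\lambda^2+2\|Q_T\epsilon\|\,\|f-p\|_J .
\]
The last term is at most $4\eta\lambda^2(2k_J+\xi_J)+\frac12\|f-\theta^*\|_J^2+\frac12\|p-\theta^*\|_J^2$. Rearrange, using $\eta\le1/16$ and $\|p-\theta^*\|_J^2\le|J|\omega(J)^2$.
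\end{proof}

\subsection{The pilots}

If $I$ is a union of cells of $\pi$, then $a_I(y-P_\pi y)=0$. So the members of $F_t(\pi)$ lie strictly inside cells of $\pi$, and $F_t(\hat\pi)$ is empty. A cell that is charged at level $t$ lies in a member of $F_t$, and any tree containing the cell contains that member. Hence the new charges add no more load to a tree than $F_t$ did. By induction, every partition held by the algorithm is admissible. In particular, for every tree $T$ and every level $t$,
\begin{equation}\label{eq:budget}
\sum_{I\in T\cap\hat\pi}|I|b_I^2\le\lambda^2|T|,\qquad\sum_{I\in T\cap F_t}|I|t^2\le\lambda^2|T| ,
\end{equation}
where $b_I$ denotes the final charge.

Taking $T=T(\{I\})$ shows that $b_I<t_{\max}$. For levels $s>b_I$ we have $a_I(y-g^s)\le3\Gamma s$, and so $\|f-g^s\|_{\infty,I}\le Ds$ by \eqref{eq:proj}. Lemma~\ref{lem:minmax} gives
\begin{equation}\label{eq:close}
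\|\hat\theta-f\|_{\infty,I}\le4D(b_I+t_0),\qquad I\in\hat\pi .
\end{equation}

Apply \eqref{eq:cart1} and \eqref{eq:xi} to the tree generated by a single point $i$. They give $|y_i-f_i|\le t_{\max}$ and $|\epsilon_i|\le t_{\max}+\lambda\sqrt\xi$. If $\xi\le\log_2(2n)$, then $\lambda\sqrt\xi\le t_{\max}$, and otherwise $\lambda\sqrt\xi\le\zeta t_0$. Together with \eqref{eq:close}, this yields
\begin{equation}\label{eq:crude}
|\hat\theta-\theta^*|_\infty\le C(t_{\max}+\zeta t_0).
\end{equation}
Consequently, for every real $t>0$,
\begin{equation}\label{eq:transfer}
|g^s_i-\theta^*_i|\le Ds\ \text{ for all levels }s\ge t\quad\Longrightarrow\quad|\hat\theta_i-\theta^*_i|\le C(t+\zeta t_0).
\end{equation}
Indeed, this follows from Lemma~\ref{lem:minmax} if $t\le t_{\max}$, and from \eqref{eq:crude} otherwise.

\begin{lemma}\label{lem:acc}
If an interval $J$ is contained in a cell of $\pi_s$ and in no member of $F_s$, then
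\[
\|g^s-\theta^*\|_{\infty,J}\le\Gamma\big(s+a_J(y-f)+2\omega(J)+a_J(\epsilon)\big).
\]
\end{lemma}

\begin{proof}
Let $K$ be the smallest member of $\hat T$ containing $J$. Then $g^s$ is a polynomial on $K$ and $a_K(y-g^s)\le s$, so $\|P_Ky-g^s\|_{\infty,K}\le\Gamma s$. If $K\ne J$, then $K\in\hat\pi$, so $P_Ky=f$ on $J$ and $\|P_Jy-f\|_{\infty,J}\le\Gamma a_J(y-f)$. Now apply \eqref{eq:fit} to $J$.
\end{proof}

\subsection{Proof of part (i)}

Fix $i\in J$, and put
\[
X=\max\{a_K(\epsilon):i\in K\subseteq J,\ K\in\hat T\cup\{J\}\},\qquad
t=2\Big(\lambda\sqrt{d(J)/|J|}+\omega(J)+X\Big).
\]
Let $s\ge t$ be a level. By \eqref{eq:budget}, a member $K\supseteq J$ of $F_s$ would satisfy $s^2|J|\le\lambda^2d(K)\le\lambda^2d(J)$, so there is none. If $J$ lies in a cell of $\pi_s$, Lemma~\ref{lem:acc} and \eqref{eq:cart1} give $|g^s_i-\theta^*_i|\le2\Gamma s$. Otherwise the cell containing $i$ is a member of $\hat T$ inside $J$, and \eqref{eq:fit} gives the same bound. By \eqref{eq:transfer}, it remains to bound $\E X^2$.

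Let $J'$ be the largest interval with $i\in J'\subseteq J$ and $|J'|\omega(J')^2\le\lambda^2$. Then $\lambda^2/|J'|\le\lambda^2/|J|+2\omega(J)^2$. By \eqref{eq:xi} and \eqref{eq:tail}, $\E a_K(\epsilon)^4\le C\lambda^4/|K|^2$ for every $K$. So the intervals $K\supseteq J'$ contribute at most $C\lambda^2/|J'|$ to $\E X^2$.

Now let $K\ni i$ have length $2^{-k}|J'|$. If $K\in\hat T$, then $J'\in\hat T$, and \eqref{eq:cart2} gives $k+1\le k_{J'}\le5+\xi_{J'}$. This has probability at most $C2^{-8k}$. By the Cauchy--Schwarz inequality, these intervals contribute at most $C\sum_k2^k2^{-4k}\lambda^2/|J'|$. Hence $\E X^2\le C\lambda^2/|J'|$, and (i) follows. \qed

\subsection{Proof of part (ii)}

For $J\in\cJ\cap\hat T$ use \eqref{eq:cart2}. On any other $J\in\cJ$ the fit $f$ is a polynomial, so
\[
\|f-\theta^*\|_J\le\sqrt{|J|}\,\big(a_J(y-f)+a_J(\epsilon)+\omega(J)\big).
\]
With \eqref{eq:cart1}, these bounds show that the expectation of
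\[
\sum_{J\in\cJ}\|f-\theta^*\|_J^2+\lambda^2\sum_{J\in\cJ\cap\hat T}k_J
\]
is at most the right side of (ii).

Let $T$ consist of $T(\cJ)$ and all members of $\hat T$ that lie inside members of $\cJ$. This tree contains every cell of $\hat\pi$ that meets a member of $\cJ$, and $|T|\le|T(\cJ)|+2\sum_{J\in\cJ\cap\hat T}k_J$. By \eqref{eq:close} and \eqref{eq:budget}, $\sum_{J\in\cJ}\|\hat\theta-f\|_J^2\le C\lambda^2(|T|+1)$. This proves (ii). \qed

\subsection{Proof of part (iii)}

Fix $h$ and $t$, and call the intervals of length $h$ \emph{blocks}. A block $J$ is \emph{rough} if $\omega(J)>t$. It is \emph{spoiled} if it is rough, or $a_J(\epsilon)>t$, or $a_J(y-f)>t$, or it is contained in a member of $F_s$ for some level $s\ge t$. The next lemma shows that, away from spoiled blocks, only unusually large noise can prevent a merge.

\begin{lemma}\label{lem:key}
Let $A$ be an interval with $|A|\ge h$ that contains no spoiled block, and suppose that $\xi_A\le\log_2(2|A|/h)$. Then $\|\hat\theta-\theta^*\|_{\infty,A}\le C(t+\zeta t_0)$.
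\end{lemma}

\begin{proof}
If $s\ge4\Gamma t$ is a level and a block $J\subseteq A$ lies in a cell of $\pi_s$, Lemma~\ref{lem:acc} gives
\begin{equation}\label{eq:good}
\|g^s-\theta^*\|_{\infty,J}\le2\Gamma s .
\end{equation}
By \eqref{eq:transfer}, it suffices to show that every block of $A$ lies in a cell of $\pi_s$, for every level $s\ge4\Gamma t$.

Suppose that this fails for $J$ and $s$. Then both halves of some $I\subseteq J$ are cells of $\pi_s$, so the merge at $I$ was refused. Let $\pi$ be the admissible partition held at that moment, and let $\pi'$ be the proposed one. Loads below refer to $\pi'$ and to the charges at that moment. The families $F_s(\pi)$ and $F_s(\pi')$ differ only inside $I$. So a tree $T$ violating admissibility contains $I$. Let $T_A$ be its part under $A$. The family $T\setminus T_A$ is empty or a tree, and it has the same load as it had for $\pi$. Therefore
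\begin{equation}\label{eq:over}
\operatorname{load}(T_A)>\lambda^2|T_A|,\qquad|T_A|\ge\log_2(2|A|/h).
\end{equation}

For $i\in A$ put $M_i=\max\{a_K(\epsilon):i\in K\in T_A\}$. Each nonzero term of the load of $T_A$ has the form $|K|v^2$ for a level $v\ge s$. We claim that $v\le4\Gamma M_i$ for all $i\in K$.

First observe the following. Suppose that $K\subseteq K'$, $|K'|\le h$ and $a_K(y-P_{K'}y)>v$. Then $K'\in T_A$ and $\omega(K')\le t$. By \eqref{eq:proj} and \eqref{eq:fit},
\[
v<a_K(\epsilon)+2\Gamma t+\Gamma a_{K'}(\epsilon)\le v/2+2\Gamma M_i ,
\]
which gives the claim. We now treat the two kinds of terms.
\begin{itemize}
\item Let $K\in F_s(\pi')$, so that $v=s$. The cell $K'$ of $\pi'$ containing $K$ is strictly larger than $K\in\hat T$. It was therefore formed by a merge no later than the visit to $I$, and $|K'|\le|I|\le h$. The observation applies.
\item Let $K\in\hat\pi$ with $b_K=v>s$, so that $a_K(y-g^v)>3\Gamma v$. Then $K$ lies in a member of $F_v$. As no block of $A$ is spoiled, $K$ lies strictly inside a block $J'\subseteq A$. Let $K'$ be the cell of $\pi_v$ containing $K$. If $K'\subseteq J'$, the observation applies. Otherwise \eqref{eq:good} holds for $J'$ at level $v$, and $M_i\ge a_K(\epsilon)>3\Gamma v-2\Gamma v\ge v$.
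\end{itemize}
This proves the claim.

The intervals of each kind are disjoint, so $\operatorname{load}(T_A)\le32\Gamma^2\sum_{i\in A}M_i^2$. For $K\in T_A$ we have $P_K\epsilon=P_KQ_{T_A}\epsilon$. By \eqref{eq:proj}, $M$ is thus at most $\Gamma$ times the dyadic maximal function of $Q_{T_A}\epsilon$. Doob's $L^2$ inequality and \eqref{eq:xi} give
\[
\operatorname{load}(T_A)\le128\Gamma^4\|Q_{T_A}\epsilon\|^2\le\tfrac12\lambda^2(|T_A|+\xi_A).
\]
With \eqref{eq:over}, this implies $\xi_A>|T_A|\ge\log_2(2|A|/h)$, a contradiction.
\end{proof}

\noindent\emph{Counting spoiled blocks.} Put $m=\log_2(n/h)$ and $\ell=ht^2/\lambda^2$, and assume that $\ell\ge1$. A family $\cJ$ of $N\ge1$ blocks satisfies
\[
m+1\le|T(\cJ)|\le\sum_{k=0}^m\min\{2^k,N\}\le N(3+m-\log_2N).
\]
So $Nx\le|T(\cJ)|$ implies $N\le2^{m+3-x}$. We use this three times.
\begin{itemize}
\item For the blocks with $a_J(y-f)>t$, it applies with $x=\ell$, by \eqref{eq:cart1}.
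\item For the blocks with $a_J(\epsilon)>t$, it applies with $x=\ell$ on the event $\{\xi\le m+1\}$, by \eqref{eq:xi}.
\item For the blocks contained in members of $F_s$, it applies with $x=\ell s^2/t^2$, by \eqref{eq:budget}. The sum over the levels $s\ge t$ is at most $2^{m+4-\ell}$.
\end{itemize}
Therefore
\begin{equation}\label{eq:spoiled}
\text{on }\{\xi\le m+1\},\quad\text{at most }2^{m+5-\ell}\text{ blocks are spoiled without being rough.}
\end{equation}

\noindent\emph{Counting errors.} By Lemma~\ref{lem:key}, an error larger than $C(t+\zeta t_0)$ occurs either in a spoiled block, or in a maximal interval $A$ free of spoiled blocks with $|A|=2^kh$ and $\xi_A>k+1$ for some $k\ge0$. On $\{\xi\le m+1\}$ such an $A$ is not $[n]$, so its sibling contains a spoiled block.

For each $k$, the intervals of length $2^kh$ whose sibling contains a rough block form a nonrandom family of size at most $\nu(h,t)$. By \eqref{eq:tail}, they contribute at most $\nu(h,t)\sum_k2^k2^{-8(k+1)}\le\nu(h,t)$ blocks in expectation. By \eqref{eq:spoiled} and \eqref{eq:tail}, the other intervals $A$ contribute at most
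\[
\sum_{k\ge0}\min\big\{2^{k+m+5-\ell},\,2^{m-8k}\big\}\le C2^{m-\ell/2}
\]
blocks in expectation, where we bounded each minimum by the geometric mean. The event $\{\xi>m+1\}$ contributes at most $2^m2^{-8(m+1)}\le1$ block. So the expected number of such errors is at most
\[
Ch\big(\nu(h,t)+2^{m-\ell/2}+1\big).
\]
This bound is trivially true when $\ell<1$. Applying it with $2\kappa t$ in place of $t$ proves (iii) whenever the right side of (iii) is nonzero.

\smallskip\noindent\emph{The remaining case.} Suppose that $\nu(h,t)=0$ and $ht^2/\sigma^2>m\log2$. If $\xi>\log_2n$, then $t_{\max}\le C\zeta t_0$, and \eqref{eq:crude} gives the result. Otherwise put
\[
m'=\max\{m,\lceil\xi\rceil\},\qquad h'=n2^{-m'},\qquad t'=C_1(t+\zeta t_0).
\]
If $m'=m$, then $h't'^2/\lambda^2\ge C_1^2(\kappa^{-2}m\log2+2^{-m})$. If $m'>m$, then $h't'^2/\lambda^2\ge C_1^22^{2\xi-m'}\ge C_1^22^{m'-2}$. For a large constant $C_1\ge1$, both bounds are at least $m'+6$. No block is rough for the pair $(h',t')$, so by \eqref{eq:spoiled} none is spoiled. Lemma~\ref{lem:key} with $A=[n]$ now bounds every error by $C(t+\zeta t_0)$. Both \eqref{eq:spoiled} and that lemma are deterministic, so the random choice of $(h',t')$ is allowed. \qed

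\section{Proof of Corollary~\ref{cor:ideal}}

Let $\pi^*$ be the partition into maximal intervals with $|J|\omega(J)^2\le\sigma^2$, and let $T^*=T(\pi^*)$. The parent of a cell $J$, if it exists, has oscillation above $\sigma/\sqrt{2|J|}$. Hence
\[
\sigma/\sqrt{2|J|}\le\bar\rho_i\le2\sigma/\sqrt{|J|}\qquad\text{for }i\in J\in\pi^* .
\]

For $q=2$, apply Theorem~\ref{thm:local}(ii) to $\pi^*$ and use $|T^*|\le2|\pi^*|$. For $q<2$, let $n_h$ be the number of members of $T^*$ of length at least $h$, and apply part (ii) to the cells of length $h$. These cells cover at most $hn_h$ points and carry expected squared error at most $C\sigma^2n_h$. By H\"older's inequality, their expected sum of $q$th powers of errors is at most $C\sigma^qh^{1-q/2}n_h$. Summing two geometric series gives
\[
\sum_hh^{1-q/2}n_h\le C_q\sum_{K\in T^*}|K|^{1-q/2}=C_q\sum_i\ \sum_{K\in T^*:\,i\in K}|K|^{-q/2}\le C_q\sigma^{-q}\sum_i\bar\rho_i^q .
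\]
This proves \eqref{eq:ideal}. For a signal with $k$ polynomial pieces, the parent of each cell contains a breakpoint. So $\pi^*$ has at most $\min\{2k,n/h\}$ cells of length $h$, and summing over $h$ gives Remark~\ref{rem:fast}.

For (a), let $\theta=\pm\sigma/\sqrt{2|J|}$ on each $J\in\pi^*$, with independent fair signs. Its oscillation vanishes inside cells. On an interval $K$ that contains several cells, it is at most $\sigma/\sqrt{2|J|}$ for the shortest such cell $J$. This is less than $\omega(K)$, because $K$ contains the parent of $J$. Any guess of the sign on a cell is wrong with probability at least $\PP(N(0,1)>1/\sqrt2)$. If the majority sign of $\tilde\theta$ on $J$ is wrong, at least half of the points of $J$ have error at least $\sigma/\sqrt{2|J|}$. Summing over the cells proves (a).

For (b), consider the zero signal and the $n$ signals with a single nonzero entry equal to $a=\sigma\sqrt{\log n}$. For each of them $\pi^*$ has at most two cells of any length, so $\sum_i\bar\rho_i^q\le C_q\sigma^q$ when $q>2$. Apply Lemma~\ref{lem:test} to the test that rejects when $|\tilde\theta|_\infty\ge a/2$. At one of these signals, some error is at least $a/2$ with probability at least $1/16$. \qed

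\begin{thebibliography}{99}\small
\bibitem{ABDJ06} F. Abramovich, Y. Benjamini, D. Donoho and I. Johnstone. Adapting to unknown sparsity by controlling the false discovery rate. \emph{Ann. Statist.} 34, 2006.
\bibitem{A12} N. Akakpo. Adaptation to anisotropy and inhomogeneity via dyadic piecewise polynomial selection. \emph{Math. Methods Statist.} 21, 2012.
\bibitem{BBM99} A. Barron, L. Birg\'e and P. Massart. Risk bounds for model selection via penalization. \emph{Probab. Theory Related Fields} 113, 1999.
\bibitem{BL96} L. Brown and M. Low. A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.} 24, 1996.
\bibitem{Cai99} T. Cai. Adaptive wavelet estimation: a block thresholding and oracle inequality approach. \emph{Ann. Statist.} 27, 1999.
\bibitem{CL05} T. Cai and M. Low. Nonparametric estimation over shrinking neighborhoods: superefficiency and adaptation. \emph{Ann. Statist.} 33, 2005.
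\bibitem{C24} S. Chatterjee. Minmax trend filtering: generalizations of total variation denoising via a pointwise formula. arXiv:2410.03041.
\bibitem{CG26} S. Chatterjee and D. Ghoshal. Pointwise minmax representations for total variation denoising on graphs. arXiv:2611.25287.
\bibitem{CGM24} S. Chatterjee, S. Goswami and S. S. Mukherjee. A new approach to locally adaptive polynomial regression. arXiv:2412.19802.
\bibitem{CD14} K. Chaudhuri and S. Dasgupta. Rates of convergence for nearest neighbor classification. \emph{NeurIPS}, 2014.
\bibitem{D97} D. Donoho. CART and best-ortho-basis: a connection. \emph{Ann. Statist.} 25, 1997.
\bibitem{DJ94} D. Donoho and I. Johnstone. Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika} 81, 1994.
\bibitem{DJ98} D. Donoho and I. Johnstone. Minimax estimation via wavelet shrinkage. \emph{Ann. Statist.} 26, 1998.
\bibitem{DJKP95} D. Donoho, I. Johnstone, G. Kerkyacharian and D. Picard. Wavelet shrinkage: asymptopia? \emph{J. Roy. Statist. Soc. B} 57, 1995.
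\bibitem{GC26} D. Ghoshal and S. Chatterjee. An exact pointwise characterization for total variation denoising in quantile regression. arXiv:2605.01237.
\bibitem{GL11} A. Goldenshluger and O. Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. \emph{Ann. Statist.} 39, 2011.
\bibitem{GN97} A. Goldenshluger and A. Nemirovski. On spatially adaptive estimation of nonparametric regression. \emph{Math. Methods Statist.} 6, 1997.
\bibitem{JS05} I. Johnstone and B. Silverman. Empirical Bayes selection of wavelet thresholds. \emph{Ann. Statist.} 33, 2005.
\bibitem{J97} A. Juditsky. Wavelet estimators: adapting to unknown smoothness. \emph{Math. Methods Statist.} 6, 1997.
\bibitem{K11} S. Kpotufe. $k$-NN regression adapts to local intrinsic dimension. \emph{NeurIPS}, 2011.
\bibitem{KG13} S. Kpotufe and V. Garg. Adaptivity to local smoothness and dimension in kernel regression. \emph{NeurIPS}, 2013.
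\bibitem{L90} O. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 1990.
\bibitem{L15} O. Lepski. Adaptive estimation over anisotropic functional classes via oracle approach. \emph{Ann. Statist.} 43, 2015.
\bibitem{LMS97} O. Lepski, E. Mammen and V. Spokoiny. Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. \emph{Ann. Statist.} 25, 1997.
\bibitem{P81} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--81.
\bibitem{SH13} J. Schmidt-Hieber. On an estimator achieving the adaptive rate in nonparametric regression under $L^p$-loss for all $1\le p\le\infty$. arXiv:1303.3118.
\bibitem{T09} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\end{document}
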